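# The Sample Cost of Ex-post Efficiency in Multi-Party RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

When every party has transitive preferences, a von Neumann winner never selects a Pareto-dominated action. We determine how much of this property survives when the winner is learned from offline comparisons. With $n$ comparisons per party, Zhong et al. bound the probability of each dominated action under their pessimistic rule by $O(n^{-1/4})$. We show that this rate is exact for their rule, whereas the best learner exhibits a threshold. With $A$ actions, concentrability $C$ and domination margin $\gamma$, the threshold is $\widetilde\Theta(A^2C/\gamma^2)$ comparisons in total. Below it, every learner selects a dominated action with constant probability on some instance. Above it, dominated actions can be excluded entirely. We also find the optimal trade-off between efficiency and exploitability, up to logarithms. Finally, when three parties compare uniformly random pairs, $\widetilde O(A^2)$ comparisons suffice for either goal alone, while achieving both takes $\widetilde\Theta(A^4)$.

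## 1 Introduction

A collective policy should not return a response when all parties would accept another one and some clearly prefer it. This requirement is called ex-post efficiency. If preferences are known, it comes for free: the von Neumann winner of the averaged preferences satisfies it whenever the parties are transitive [Fishburn, 1984].

Zhong et al. [2024] give a finite-sample version for multi-party reinforcement learning from human feedback (RLHF). Their pessimistic von Neumann winner has exploitability $\epsilon=\widetilde O(A\sqrt{C/n})$. It gives probability at most $\sqrt{\epsilon/\gamma}$ to each action that is dominated with margin $\gamma$. They prove no lower bound in this model. The following example suggests that efficiency has a statistical cost of its own.

**Example (3 parties and $K$ groups of responses).** Each group contains a plain response and a variant. Parties 1 and 2 prefer the variant by a constant margin. They rank the groups in opposite orders, so their other preferences cancel. Party 3 is indifferent, except that it favors a hidden half of the plain responses by a margin of order $1/K$. The uniform lottery on that half is a von Neumann winner, since a variant beats only one of its members. Every other plain response is dominated with a constant margin. Thus a large inefficiency depends on a signal of size $1/K$.

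This leads to our question:

> *How many comparisons does it take for a learned von Neumann winner to avoid Pareto-dominated actions?*

**Our approach and technical novelty.** The lower bounds hide domination in the weak preferences of one party, as in the example. To treat fully covered data, we arrange the groups in a chain, along which small concessions add up to a large loss. The matching upper bound under partial coverage computes, for each action, the largest margin by which it could be dominated. A charging argument based on skew-symmetry bounds the average of these margins, even though each may be attained by a different preference matrix.

With $M$ parties and $\sigma=\sqrt{C/(Mn)}$, our contributions are as follows.

- **A threshold for efficiency.** Avoiding dominated actions takes $\widetilde\Theta(A^2C/\gamma^2)$ comparisons, even if exploitability is ignored (Theorems 3.1 and 3.2).
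- **The optimal trade-off.** Above the threshold, exploitability $\epsilon$ and dominated mass $\tau$ are jointly attainable exactly when $\epsilon\gtrsim\sqrt A\,\sigma$ and $\epsilon+\tau\gtrsim A\sigma/\gamma$, up to logarithms.
- **Tightness for the pessimistic rule.** Its $n^{-1/4}$ rate is attained with four actions and two parties (Proposition 3.3).
- **A quadratic separation under uniform coverage.** For three parties and constant accuracy, each goal alone needs at most $\widetilde O(A^2)$ comparisons. Together they need $\widetilde\Theta(A^4)$ (Section 4).

### 1.1 Related Work

**Ex-post efficiency.** Von Neumann winners [Dudík et al., 2015] are the maximal lotteries of social choice [Fishburn, 1984; Brandl et al., 2016]. Their connection with the covering relation, which we use throughout, is classical [Dutta and Laslier, 1999]. Brandl and Brandt [2021] observe that approximate maximal lotteries are approximately efficient, by continuity. The only finite-sample guarantee we know in the offline model is that of Zhong et al. [2024]. Summed over actions, it is nontrivial only when $n\gtrsim A^6C/\gamma^2$. The robust lotteries of Khalaf et al. [2026] exclude actions that are strictly dominated in every matrix of an ambiguity set. Our learner must exclude actions that are dominated in some plausible matrix.

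**Offline zero-sum games.** Cui and Du [2022a] introduced unilateral concentrability. Cui and Du [2022b] and Yan et al. [2022] improved the dependence on the number of actions. In particular, Yan et al. obtain exploitability $\widetilde O(\sqrt{AC/n})$ from $n$ samples, with a matching lower bound under clipped concentrability. Our bounds on exploitability alone are versions of this known rate and serve as a benchmark. The new results are those involving efficiency. We also use the idea of a well-supported equilibrium, for which a square-root loss from ordinary approximate equilibria is familiar [Daskalakis et al., 2009].

## 2 Preliminaries

**Notation.** The action set has size $A\ge2$, and a lottery is a probability vector on it. Let $\mathbb K$ be the set of skew-symmetric matrices in $[-1,1]^{A\times A}$. We write $\|\cdot\|$ for the spectral norm, $x\vee y=\max\{x,y\}$, and $x^\pm=(\pm x)\vee0$. In theorems and proofs, $\lesssim$ hides absolute constants. For a failure probability $\delta\in(0,1)$, put $L=\log(8MA^2/\delta)$.

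### 2.1 Offline Data and Comparison Model

We use the general pairwise model of Zhong et al. [2024, Section 4] at a fixed state. Party $m\in[M]$ has a matrix $N_m\in\mathbb K$ and prefers $a$ to $b$ with probability $(1+N_m(a,b))/2$. The collective matrix is $N=\frac1M\sum_mN_m$.

We say that $a$ *covers* $b$ in a matrix $Q$ if $Q(a,j)\ge Q(b,j)$ for all $j$. As in their Theorem 4.3, each party is *transitive*: $N_m(a,b)\ge0$ implies that $a$ covers $b$ in $N_m$.

Each party supplies $n$ observations, and all observations are independent. An observation compares the unordered pair $\{a,b\}$ at our state with probability $g(a,b)$. The remaining probability belongs to other states. An instance has *concentrability at most $C$* if some von Neumann winner $p^*$ of $N$ satisfies
$$p^*_j\le C\,g(a,j)\qquad\text{for all }a\ne j.$$
Summing over ordered pairs shows that $C\ge(A-1)/2$. Upper bounds extend to $S$ states on replacing $\delta$ by $\delta/S$.

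### 2.2 Exploitability and Ex-post Efficiency

The exploitability of a lottery is $\mathrm{Gap}(p)=\max_a(Np)_a\ge0$. A von Neumann winner is a lottery with $Np\le0$. Since $p^\top Np=0$, such a lottery has $(Np)_b=0$ on its support.

**Definition 2.1.** Let $\gamma\in(0,1]$. An action $b$ is *$\gamma$-dominated* if some $a$ satisfies $N_m(a,b)\ge0$ for all $m$ and $N(a,b)\ge\gamma$. We write $\mathrm{Dom}_\gamma(p)$ for the total mass of $p$ on these actions.

By transitivity, such an $a$ covers $b$ in $N$. A margin is necessary because nearly tied actions cannot be told apart. In Zhong et al., the margin enters the constant of Theorem 4.3.

## 3 Unilateral-Coverage Regime

### 3.1 Certified Von Neumann Winner Algorithm

Our learner needs neither $g$ nor $C$. It selects a lottery with one half of the data and tests it with the other.

**Step 1: Pooling.** Let $T=\lfloor Mn/4\rfloor$. Repeat $2T$ times: draw a uniformly random party and take its next unused observation. If a party runs out, return any lottery. Otherwise split the observations into two halves, with pair counts $n^{(i)}(a,b)$ and empirical margins $\widehat N^{(i)}\in\mathbb K$ for $i=1,2$. Unseen pairs get margin zero. Define
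$$k_j=\min_{i\in\{1,2\}}\min_{a\ne j}n^{(i)}(a,j),\qquad D=\mathrm{diag}(\sqrt{k_j}),\qquad w(p)=\max_j\sqrt{\frac{p_j}{k_j\vee1}}.$$

**Step 2: Selection.** For a sufficiently large absolute constant $c_0$, let
$$\mathcal Q_1=\{Q\in\mathbb K:\|(Q-\widehat N^{(1)})D\|\le c_0\sqrt{AL}\}.$$
Among all exact von Neumann winners of matrices in $\mathcal Q_1$, choose $\hat p$ to minimize $w$. The minimum exists by compactness.

**Step 3: Certification.** Put $s=\sqrt{2L}\,w(\hat p)+2A\,w(\hat p)^2$. Let $\mathcal Q_2$ consist of those $Q\in\mathbb K$ with
$$|((Q-\widehat N^{(2)})\hat p)_a|\le s,\qquad \hat p_j\,|(Q-\widehat N^{(2)})(a,j)|\le s\qquad\text{for all }a,j.$$
For each action $b$, compute
$$\bar\gamma_b=\max\{Q(a,b):Q\in\mathcal Q_2,\ a\text{ covers }b\text{ in }Q\}\ge0.$$
Return $\hat p$ and, when it is defined, the lottery $\hat p^\gamma$ obtained by conditioning $\hat p$ on $\{b:\bar\gamma_b<\gamma\}$.

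### 3.2 Efficiency Guarantees and Lower Bounds

Recall that $\sigma=\sqrt{C/(Mn)}$.

**Theorem 3.1.** *There is an absolute constant $c'$ such that the following holds. Suppose the concentrability is at most $C$ and $n\ge6L$. Put $\bar\mu=c'LA\sigma/\gamma$. With probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat p)\le c'L\sqrt A\,\sigma,\qquad \mathrm{Dom}_\gamma(\hat p)\le\bar\mu,$$
*and, if $\bar\mu<1$,*
$$\mathrm{Gap}(\hat p^\gamma)\le3\bar\mu,\qquad\mathrm{Dom}_\gamma(\hat p^\gamma)=0.$$

*Proof Sketch.* The lottery $\hat p$ is an exact winner of a matrix $Q$ for which $(N-Q)\hat p$ is small in $\ell_1$. We group actions by their possible dominator and charge each group to two coordinates of this vector. This gives $\sum_b\hat p_b\bar\gamma_b\lesssim LA\sigma$. The full proof is in Appendix A.1. ∎

No learner improves these guarantees by more than logarithmic factors.

**Theorem 3.2 (Lower Bound).** *There are absolute constants $c,A_0>0$ such that the following holds. Let $A\ge A_0$, $M\ge3$, $C\ge8A$ and $0<\gamma\le1/10$. Put*
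$$\mu=\min\Big\{1,\frac{cA\sigma}{\gamma\sqrt{\log A}}\Big\}.$$
*For every learner and each statement below, there is an instance with transitive parties and concentrability at most $C$ on which the output $p$ satisfies that statement with probability at least $1/4$. The learner may know $g$.*

*(a) If $\mu=1$, then $\mathrm{Dom}_\gamma(p)\ge1/10$.*

*(b) $\mathrm{Gap}(p)+\mathrm{Dom}_\gamma(p)\ge\mu/40$.*

*(c) $\mathrm{Gap}(p)\ge c\min\{1/\log A,\ \sigma\sqrt{A/\log A}\}$.*

*Proof Sketch.* For (a), we duplicate the responses in the introductory example so that every action may be dominated. For (b), we add two actions that force any lottery with small exploitability to place mass of order $\mu$ on those responses. The full proof is in Appendix A.2. ∎

Part (a) and Theorem 3.1 locate the threshold at $Mn=\widetilde\Theta(A^2C/\gamma^2)$. They also settle the per-action criterion of Zhong et al. Below the threshold, some $\gamma$-dominated action receives mass $1/(10A)$, and the uniform lottery matches this up to a constant. Above the threshold, the optimal mass is zero.

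Parts (b) and (c) give the trade-off stated in the introduction. In particular, the factor $A$ in the exploitability bound of Zhong et al. is necessary for any learner that excludes dominated actions, although $\sqrt A$ suffices otherwise.

### 3.3 Comparison with the Pessimistic Rule

Algorithm 2 of Zhong et al. minimizes $\max_a((\widehat N+B)p)_a$. Here $\widehat N$ averages the parties' empirical margins, with zero for unseen pairs. For one state, the bonus has zero diagonal and
$$B(a,b)=\sqrt{\frac{2\log(4MA^2/\delta)}{\min_mn_m(a,b)\vee1}},$$
where $n_m(a,b)$ counts the comparisons of party $m$.

**Proposition 3.3.** *Fix $\delta\in(0,1)$. For every sufficiently large $n$, there is an instance with $A=4$, two transitive parties and $C=5$ on which, with probability at least $1/2$, this rule gives a $\frac14$-dominated action mass at least $\frac16\big(10\log(128/\delta)/n\big)^{1/4}$.*

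The proof is in Appendix A.3. On the same instances, Theorem 3.1 gives that action mass zero with exploitability $O(n^{-1/2})$.

## 4 Extension to Uniform Coverage

Theorem 3.2(a) uses pairs that are never compared. We now let $g$ be the uniform distribution on all pairs, and put $\eta=A/\sqrt{Mn}$. This is the order of the noise in each pooled entry.

**Theorem 4.1.** *Let $g$ be uniform, let $n\ge6L$, and put $\bar\nu=32LA\eta/\gamma$. Each guarantee below is achieved with probability at least $1-\delta$ by a polynomial-time learner.*

*(a) $\mathrm{Gap}\le8L\eta$ and $\mathrm{Dom}_\gamma\le\bar\nu$.*

*(b) If $\bar\nu<1$, then $\mathrm{Gap}\le8L\eta+\gamma\bar\nu^2/2$ and $\mathrm{Dom}_\gamma=0$.*

*(c) If $n>900L^2A^2/\gamma^2$, then $\mathrm{Dom}_\gamma=0$.*

**Theorem 4.2 (Lower Bound).** *There are absolute constants $c,A_0>0$ such that the following holds. Let $g$ be uniform, $A\ge A_0$, $M\ge3$ and $0<\gamma\le1/10$. Put $\nu=\min\{1/2,\ cA\eta/(\gamma\sqrt{\log A})\}$. For every learner there is an instance with transitive parties on which, with probability at least $1/4$,*
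$$\mathrm{Dom}_\gamma(p)\ge\nu/120\qquad\text{or}\qquad\mathrm{Gap}(p)\ge\gamma\nu^2/6.$$

Both theorems are proved in Appendix B. Up to logarithms, a learner that improves on the dominated mass in Theorem 4.1(a) must pay the extra exploitability in Theorem 4.1(b).

Take $M=3$, $\gamma=1/10$ and success probability $0.9$. Either $\mathrm{Gap}$ or $\mathrm{Dom}_\gamma$ can be brought below $1/240$ with $O(A^2\log^2A)$ comparisons. Bringing both below $1/240$ requires $\Omega(A^4/\log A)$ comparisons, and $O(A^4\log^2A)$ suffice.

## 5 Conclusion

Exact von Neumann winners are automatically efficient, but learned ones need polynomially more data to retain this property. The extra factor is $A$ under unilateral coverage and $A^2$ under uniform coverage, up to logarithms. In both cases the cause is the same: a very weak objection from one party determines whether a large collective improvement is a Pareto improvement.

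## 6 Discussion

**Computation.** We do not know how to perform Step 2 in polynomial time. Linear programming suffices if one accepts a further factor $\sqrt A$ in dominated mass. Define $\bar\gamma$ using the entrywise box $|Q-\widehat N^{(1)}|\le B'$, where $B'(a,j)=\sqrt{2L/(n^{(1)}(a,j)\vee1)}$ off the diagonal and $B'(a,a)=0$. Then minimize
$$\max_a((\widehat N^{(1)}+B')p)_a+\frac1A\sum_bp_b\bar\gamma_b.$$
With high probability the box contains $N$, and $\epsilon:=\|B'p^*\|_\infty\le\sqrt{2AL}\,w(p^*)\lesssim L\sqrt A\,\sigma$. Lemma A.1 bounds the objective at $p^*$ by $12\epsilon$. The minimizer therefore has $\mathrm{Gap}\le12\epsilon$ and $\mathrm{Dom}_\gamma\le12A\epsilon/\gamma$.

**Future work.** We have not determined the logarithmic factors, or the cost of efficiency when comparisons are chosen adaptively.

## A Technical Details for Unilateral Coverage

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use two published facts.

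**(F1)** [Xie et al., 2021, Lemma A.1] If $X\sim\mathrm{Bin}(T,q)$, then $q/(X\vee1)\le8L/T$ with probability at least $1-e^{-L}$.

**(F2)** [Vershynin, 2018, Theorem 4.4.5] An $A\times A$ matrix with independent, centered, $1$-subgaussian entries has norm $\lesssim\sqrt A+\sqrt L$ with probability at least $1-2e^{-L}$.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Charging).** *Let $N\in\mathbb K$, let $p$ be a lottery with support $P$, and put $v=Np$. For each $b\in P$, let $a(b)$ cover $b$ in a matrix $Q_b$ satisfying*
$$|((Q_b-N)p)_a|\le\epsilon,\qquad p_j|(Q_b-N)(a,j)|\le\epsilon\qquad\text{for all }a,j.$$
*Then*
$$\sum_{b\in P}p_b\,Q_b(a(b),b)\le\sum_av_a^++\sum_{b\in P}v_b^-+5A\epsilon.$$

*Proof.* Fix $a$ such that $S=\{b\in P:a(b)=a\}$ is nonempty. Skew-symmetry gives $\sum_{b,j\in S}p_bp_jN(b,j)=0$. Hence some $b\in S$ has $\sum_{j\in S}p_jN(b,j)\le0$.

For this $b$, covering gives $\sum_{j\notin S}p_j(Q_b(a,j)-Q_b(b,j))\ge0$. A sum over $j\notin S$ is a full sum minus $|S|$ terms, so
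$$\sum_{j\notin S}p_j(N(a,j)-N(b,j))\ge-2(1+|S|)\epsilon\ge-4|S|\epsilon.$$
Adding the terms with $j\in S$ yields
$$v_a-v_b\ge\sum_{j\in S}p_jN(a,j)-4|S|\epsilon\ge\sum_{j\in S}p_jQ_j(a,j)-5|S|\epsilon.$$
Now sum over $a$. The sets $S$ partition $P$, so the chosen actions $b$ are distinct. ∎

*Proof of Theorem 3.1.*

**Step 1: Counts.** Imagine that each party has an infinite stream of observations. The pooled observations are then i.i.d., and the signed label of a pair $(a,b)$ has mean $N(a,b)$. The number of requests to one party is binomial with mean at most $n/2$. Hence the probability that some party is asked more than $n$ times is at most $Me^{-n/6}\le Me^{-L}$. We may therefore analyze the i.i.d. sample.

We have $T\ge Mn/8$. By (F1), outside an event of probability $A^2e^{-L}$,
$$w(p^*)^2\le C\max_{i,\,a\ne j}\frac{g(a,j)}{n^{(i)}(a,j)\vee1}\le64L\sigma^2.$$
From now on, condition on the sampled pairs in both halves.

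**Step 2: The selected lottery.** Split $(\widehat N^{(1)}-N)D$ into its parts above and below the diagonal. Each part has independent, centered, $1$-subgaussian entries, because $k_j\le n^{(1)}(a,j)$. By (F2), $N\in\mathcal Q_1$ with probability at least $1-4e^{-L}$. On this event,
$$w:=w(\hat p)\le w(p^*)\le8\sqrt L\,\sigma.$$

Let $Q\in\mathcal Q_1$ have winner $\hat p$. Put $\xi=(N-Q)\hat p$ and $J=\{j:k_j\ge1\}$. The definition of $w$ gives
$$\sum_{j\in J}\hat p_j^2/k_j\le w^2,\qquad \hat p(J^c)\le\min\{1,Aw^2\}\le\sqrt A\,w.\tag{1}$$
The columns in $J$ thus contribute to $\xi$ a vector of Euclidean norm at most $2c_0\sqrt{AL}\,w$. The other columns contribute at most $2\hat p(J^c)$ to each coordinate. Consequently,
$$\|\xi\|_\infty\lesssim\sqrt{AL}\,w,\qquad\|\xi\|_1\lesssim A\sqrt L\,w+A^2w^2.$$
We have $Q\hat p\le0$, with equality on the support. So $v=N\hat p$ satisfies $v_a^+\le|\xi_a|$ everywhere and $v_b^-\le|\xi_b|$ on the support. In particular, $\mathrm{Gap}(\hat p)\lesssim L\sqrt A\,\sigma$.

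**Step 3: The certificates.** The labels in the second half are conditionally independent of $\hat p$. By (1), the sum $\sum_{j\in J}\hat p_j(\widehat N^{(2)}-N)(a,j)$ is centered and subgaussian with variance proxy $w^2$. The same holds for each of its terms. Columns outside $J$ contribute at most $2Aw^2$. Hoeffding's inequality gives $N\in\mathcal Q_2$ with probability at least $1-2A^2e^{-L}$. Every $\gamma$-dominated action then has $\bar\gamma_b\ge\gamma$.

Apply Lemma A.1 to the matrices attaining the values $\bar\gamma_b$, with $\epsilon=2s$. If $Aw\le1$, it gives
$$\sum_b\hat p_b\bar\gamma_b\le2\|\xi\|_1+10As\lesssim A\sqrt L\,w\lesssim LA\sigma.$$
If $Aw>1$, the final bound holds because $\bar\gamma_b\le1$. By Markov's inequality, $\hat p\{b:\bar\gamma_b\ge\gamma\}\le\bar\mu$.

When $\bar\mu<1$, conditioning removes all $\gamma$-dominated actions and moves $\hat p$ by at most $2\bar\mu$ in $\ell_1$. Hence $\mathrm{Gap}(\hat p^\gamma)\le\mathrm{Gap}(\hat p)+2\bar\mu\le3\bar\mu$. The total failure probability is at most $(M+3A^2+4)e^{-L}\le\delta$. ∎

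### A.2 Proof of Theorem 3.2

**Lemma A.2 (Transitive parties).** *Let $\varphi$ be odd, nondecreasing and positive on $(0,\infty)$. For any score $f$, the matrix $H(x,x')=\varphi(f(x)-f(x'))$ is transitive. Let $h$ be a positive function on the actions with $h\ge\max H$. Transitivity is preserved if a new action $y$ is added in either of two ways:*

- *on top, with $H(y,x)=h(x)$, where $h$ is a nonincreasing function of $f$;*
- *at the bottom, with $H(x,y)=h(x)$, where $h$ is a nondecreasing function of $f$.*

*Proof.* Order the actions by $f$, with $y$ in the stated position. The rows are entrywise nondecreasing in this order, and equal scores give equal rows. An entry $H(x,x')$ is nonnegative only if $x$ is weakly above $x'$. ∎

The next lemma is a variant of Assouad's method [Yu, 1997] in which the learner may choose which coordinates to rely on.

Consider instances indexed by $\theta\in\{+,-\}^K$ with a common design $g$. Let $\mathcal B_i^\pm$, $i\in[K]$, be disjoint nonempty sets of actions. For a lottery $p$, let $\beta$ be its mass on their union, and let $\beta_{\rm bad}=\sum_ip(\mathcal B_i^{-\theta_i})$.

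**Lemma A.3 (Testing).** *Suppose that, on each pair $e$ with $g(e)>0$, flipping $\theta_i$ changes each party's entry by at most $d_i(e)$. Suppose that such entries, when they change, stay in $[-3/4,3/4]$. Assume that for every $i$,*
$$\max_ed_i(e)\le\frac{10^{-4}}{\log A},\qquad Mn\sum_eg(e)d_i(e)^2\le\frac{10^{-4}}{\log A}.\tag{2}$$
*Then for every learner, some $\theta$ satisfies $\mathbb P_\theta(\beta_{\rm bad}\ge\beta/10)\ge1/4$.*

*Proof.* Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and put $\Lambda_i=\log(d\mathbb P_\theta/d\mathbb P_{\theta^i})$. An observation of the pair $e$ contributes at most $4d_i(e)$ to $\Lambda_i$ in absolute value. Its conditional mean is at most $3d_i(e)^2$, by the bound $\mathrm{KL}\le\chi^2$.

Write $\alpha=10^{-4}/\log A$. Then $\Lambda_i$ has mean at most $3\alpha$ and variance at most $16\alpha$, and its independent centered terms are bounded by $8\alpha$. Bernstein's inequality gives $\mathbb P_\theta(\Lambda_i>\log2)\le A^{-70}$. Thus the event $E=\{\max_i\Lambda_i\le\log2\}$ has probability at least $0.99$.

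Let $q$ be $p$ conditioned on the union of the sets, taken to be uniform there if $\beta=0$. Put $Z=\sum_iq(\mathcal B_i^{-\theta_i})$ and draw $\theta$ uniformly. Substituting $\theta^i$ for $\theta$ in the $i$th term and changing measure gives
$$\mathbb EZ=2^{-K}\sum_{\theta,i}\mathbb E_{\theta^i}\,q(\mathcal B_i^{\theta_i})\ge\tfrac12\mathbb E[(1-Z)\mathbf 1_E]\ge\tfrac12(0.99-\mathbb EZ).$$
So $\mathbb EZ\ge0.33$, and $\mathbb P(Z\ge0.1)\ge0.23/0.9>1/4$. Finally, $\beta_{\rm bad}=\beta Z$. ∎

**Conventions for all lower bounds.** We use three transitive types $H_1,H_2,H_3$, each held by $\lfloor M/3\rfloor$ parties. The remaining parties have the zero matrix. Thus $N=\lambda H$, where $H=H_1+H_2+H_3$ and $\lambda\in[1/5,1/3]$. We write $G=\max_a(Hp)_a=\mathrm{Gap}(p)/\lambda$.

Each construction has $K$ blocks, and block $i$ contains actions $b_i^\pm$. We take $K$ as large as possible and reach exactly $A$ actions by adding at most three copies of $b_1^+$. A copy is treated like the original in every definition. For large $A_0$ we have $K\ge A/5$, and there are at most $3K$ $b$-actions, at most five per block.

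In this subsection the designs have total mass at most $4A/C\le1/2$. The remaining mass goes to a second state with indifferent parties and uniform pairs. The uniform lottery there has concentrability at most $A$.

*Proof of (a).* Here $\mu=1$. Block $i$ consists of $a_i^\pm$ and $b_i^\pm$, and $\mathcal B_i^\pm=\{a_i^\pm,b_i^\pm\}$. Put
$$\kappa=\frac{\gamma}{2\lambda}\le\frac14,\qquad\Delta=\frac{2\kappa\mu}K\le\frac{25\gamma\mu}A.$$
Define $r(a_i^{\theta_i})=2$, $r(a_i^{-\theta_i})=1$ and $r(b_i^\pm)=0$. On block $i$, let $f_1=3i+r$ and $f_2=-3i+r$. Let $u=\Delta$ on the actions $b_i^{\theta_i}$ and $u=0$ elsewhere. Set
$$H_k(x,x')=\kappa\,\mathrm{sgn}(f_k(x)-f_k(x'))\quad(k=1,2),\qquad H_3(x,x')=u(x)-u(x').$$
The first two types cancel across blocks and agree within blocks. Both actions of $\mathcal B_i^{-\theta_i}$ are $\gamma$-dominated by $a_i^{\theta_i}$, since type 3 is indifferent and $2\lambda\kappa=\gamma$.

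Let $p^*$ be uniform on the $K$ actions $b_i^{\theta_i}$. Then $Hp^*$ equals $0$ at $b_i^{\theta_i}$, equals $-\Delta$ at $b_i^{-\theta_i}$, and equals $2\kappa/K-\Delta=0$ at $a_i^\pm$. So $p^*$ is a winner. Give probability $1/(CK)$ to each pair containing a $b$-action, and zero to the other pairs. The concentrability is at most $C$.

Flipping $\theta_i$ changes $H_1$ and $H_2$ only on the unsampled pair $\{a_i^+,a_i^-\}$. It changes $H_3$ by at most $2\Delta$, on pairs of total probability at most $30/C$. The sum in (2) is therefore at most $120\Delta^2/\sigma^2$. Since $\Delta\le\min\{3/A,\ 25c\sigma/\sqrt{\log A}\}$, condition (2) holds for small $c$ and large $A_0$. Here $\beta=1$, so Lemma A.3 proves (a).

*Proof of (b).* Use the same blocks with general $\mu$. Add an action $z$ with $f_1(z)=3(K+1)$, $f_2(z)=-3(K+1)$ and $u(z)=\Delta$. Then use Lemma A.2 to add an action $y$:

- For type 1, put $y$ on top with $h=1/4$.
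- For type 2, put $y$ on top with $h(z)=1/2+\mu/4$ and $h=1/4$ elsewhere.
- For type 3, put $y$ at the bottom with $h=3/4$.

Thus $H(y,z)=\mu/4$, and $H(y,x)=-1/4$ for every action $x$ in the $K$ blocks.

Let $p^*$ put mass $1-\mu$ on $z$ and $\mu/K$ on each $b_i^{\theta_i}$. Then $Hp^*$ equals $-\mu^2/4$ at $y$, equals $-\Delta$ at $b_i^{-\theta_i}$, and vanishes elsewhere. Give probability $1/C$ to each pair containing $z$, and $1/(CK)$ to each other pair containing a $b$-action. The concentrability is at most $C$, and the bounds used to verify (2) still hold.

The rows of $b_1^{\theta_1}$ and $y$ give
$$G\ge p_y/4-\beta/2,\qquad G\ge\mu p_z/4-\beta/4.$$
Hence $\mu\le\mu p_z+p_y+\beta\le8G+4\beta$. On the event of Lemma A.3, the right side is at most $40\,\mathrm{Gap}(p)+40\,\mathrm{Dom}_\gamma(p)$.

*Proof of (c).* Take actions $b_i^\pm$ and $z$, with $\mathcal B_i^\pm=\{b_i^\pm\}$. Let $\Delta=10c\min\{1/\log A,\sigma\sqrt{A/\log A}\}$. Let $f=1$ on the actions $b_i^{\theta_i}$ and $f=0$ on the other $b$-actions.

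Type 1 has entries $\Delta(f(x)-f(x'))/A$, with $z$ at the bottom and $h=1/2+\Delta(20f-19)$. Type 2 is indifferent among the $b$-actions, with $z$ on top and $h=1/2$. Type 3 is zero.

Then $H(b_i^{\theta_i},z)=\Delta$ and $H(b_i^{-\theta_i},z)=-19\Delta$. The uniform lottery on the $b_i^{\theta_i}$ is a winner, and the design $g\equiv1/(CK)$ gives concentrability at most $C$. A flip changes at most five pairs by $20\Delta$ and at most $5A$ further pairs by at most $2\Delta/A$. The sum in (2) is $\lesssim\Delta^2/(A\sigma^2)$, so Lemma A.3 applies for small $c$.

On its event, the rows of $b_1^{\theta_1}$ and $z$ give $G\ge\Delta(1-\beta)$ and $G\ge\Delta(20\beta_{\rm bad}-\beta)\ge\Delta\beta$. Thus $\mathrm{Gap}(p)\ge\Delta/10$. ∎

### A.3 Proof of Proposition 3.3

Let $t=(10\log(128/\delta)/n)^{1/4}$. The actions are $z,a,b,y$. Party 1 ranks $z\succ a\succ b\succ y$, and party 2 ranks $y\succ a\succ b\succ z$. For $x\in\{a,b\}$, set
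$$N_1(a,b)=\tfrac14,\qquad N_1(z,x)=N_1(x,y)=\tfrac14+2t,\qquad N_1(z,y)=\tfrac12+2t^3,$$
$$N_2(a,b)=N_2(y,x)=N_2(x,z)=\tfrac14,\qquad N_2(y,z)=\tfrac12.$$
For $t\le1/8$ the rows are monotone in the respective rankings, so both parties are transitive. The action $b$ is $\frac14$-dominated by $a$. Also $N(z,x)=N(x,y)=t$ and $N(z,y)=t^3$, so $z$ is the unique winner. Sample uniformly from the five pairs other than $\{a,y\}$. This gives $C=5$.

Write $U=\widehat N+B$ and $\omega=U(y,z)$. We always have $U(a,y)=U(y,a)>1$. With probability tending to one, $|U-N|\le t/100$ on all sampled pairs. By the central limit theorem, $\omega/t^2$ converges to a normal variable with mean one. So for large $n$, with probability at least $1/2$, these entrywise bounds hold and $t^2/2\le\omega\le t/100$.

Let $q$ put mass $t/5$ on $b$ and the rest on $z$. The entries of $Uq$ at $a$ and $b$ are negative. Its entry at $z$ is at most $0.21t^2$, and its entry at $y$ is at most $\omega-0.19t^2$. Every minimizer $p$ therefore has $\max_x(Up)_x\le\omega-0.19t^2$.

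Row $a$ gives $p_y-1.01t\le\omega$, so $p_y\le1.02t$. Row $y$ then gives
$$\omega-0.19t^2\ge\omega(1-p_y-p_b)-1.01t\,p_b\ge\omega-0.011t^2-1.02t\,p_b.$$
Hence $p_b\ge t/6$. ∎

## B Technical Details for Uniform Coverage

### B.1 Proof of Theorem 4.1

*Parts (a) and (b).* Let $\widehat N=\widehat N^{(1)}$ be the pooled estimate from Section 3.1. Since $g\ge2/A^2$, Hoeffding's inequality and (F1) show that all its entries are within $\epsilon=8L\eta$ of $N$, with probability at least $1-\delta$. Let $p$ be an exact winner of $\widehat N$. Then $\mathrm{Gap}(p)\le\epsilon$. For the remaining claims we may assume $\bar\nu=4A\epsilon/\gamma<1$.

Draw an arc $b\to a$ if $\widehat N(a,b)\ge\gamma/2$ and $\widehat N(a,j)\ge\widehat N(b,j)-2\epsilon$ for all $j$. Every $\gamma$-dominated action has an outgoing arc. If $b\to a$ and $p_b>0$, then
$$0\ge(\widehat Np)_a-(\widehat Np)_b\ge p_b\gamma/2-2\epsilon.$$
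So the actions with outgoing arcs have total mass at most $\bar\nu$. This proves (a).

The graph is acyclic. Indeed, following a simple cycle $b\to a\to\dots\to b$ in column $b$ would give $0=\widehat N(b,b)\ge\gamma/2-2A\epsilon>0$.

Move the mass of each action to a sink reachable from it. Sinks are not $\gamma$-dominated. If $a$ is reachable from $b$, skew-symmetry gives $\widehat N(j,a)\le\widehat N(j,b)+2A\epsilon$ for all $j$. At most $\bar\nu$ mass moves, so the new exploitability is at most $\epsilon+2A\epsilon\bar\nu=\epsilon+\gamma\bar\nu^2/2$. This proves (b).

*Part (c).* Estimate each party separately. By Hoeffding's inequality and (F1), all entries are accurate to $\epsilon=3LA/\sqrt n<\gamma/10$, with probability at least $1-\delta$. Draw $b\to a$ if
$$\frac1M\sum_m\widehat N_m(a,b)\ge\gamma-\epsilon,\qquad \widehat N_m(a,j)\ge\widehat N_m(b,j)-2\epsilon\quad\text{for all }m,j.$$
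Every $\gamma$-dominated action has an outgoing arc. It suffices to show that the graph is acyclic, since we can then return a sink.

Suppose there is a simple cycle, and put $\rho=4\epsilon$. Fix a party $m$. By transitivity, the vertices of the cycle can be listed so that their rows in $N_m$ are entrywise nondecreasing. Let $d$ be the $\ell_\infty$ distance between rows. It is monotone under inclusion of intervals of the list.

An arc pointing down the list has length at most $\rho$. Every gap between neighbors is crossed by such an arc, so neighbors are at distance at most $\rho$.

Mark the first vertex. Then repeatedly mark the first later vertex at distance more than $\rho$ from the previous mark. Consecutive marks have distance in $(\rho,2\rho]$. Let $\psi(x)$ count the marks up to and including $x$. We claim that every arc $b\to a$ of the cycle satisfies
$$N_m(a,b)\le2\rho\,(\psi(a)-\psi(b)+1).\tag{3}$$
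For a downward arc, $N_m(a,b)\le0$. The arc cannot span two marks, so the right side is nonnegative. For an upward arc,
$$N_m(a,b)\le d(a,b)\le2\rho(\psi(a)-\psi(b))+\rho.$$

Summing (3) around the cycle cancels $\psi$. Averaging over $m$, the mean of $N(a,b)$ over the arcs is at most $8\epsilon$. But every arc has $N(a,b)\ge\gamma-2\epsilon>8\epsilon$, a contradiction. ∎

### B.2 Proof of Theorem 4.2

We use the conventions of Appendix A.2.

**Step 1: The chain.** The actions are $b_i^\pm$ for $i\in[K]$, together with $y$ and $z$. Let $\mathcal B_i^\pm=\{b_i^\pm\}$, and put
$$\kappa=\gamma/\lambda\le\tfrac12,\qquad\ell=\kappa\nu\le\tfrac14,\qquad\Delta=2\ell/K\le50\gamma\nu/A.$$
Define $f(b_i^\pm)=i$, $f(y)=K+1$, and
$$u(b_i^{\theta_i})=\ell-(i-1)\Delta,\qquad u(b_i^{-\theta_i})=\ell-i\Delta,\qquad u(y)=-\ell.$$
The types are as follows.

- Type 1 has entries $\kappa\,\mathrm{sgn}(f(x)-f(x'))$, with $z$ on top and $h=1/2$.
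- Type 2 has entries $(u(x)-u(x'))/A$, with $z$ at the bottom and $h=1/2+u$.
- Type 3 is zero.

They are transitive by Lemma A.2, and $H(x,z)=u(x)$ for all $x\ne z$.

The action $b_i^{-\theta_i}$ has the same value of $u$ as $b_{i+1}^{\theta_{i+1}}$, or as $y$ when $i=K$. Type 1 prefers the latter action by $\kappa$. Hence each $b_i^{-\theta_i}$ is $\gamma$-dominated.

**Step 2: Indistinguishability.** Flipping $\theta_i$ changes only type 2, whose entries lie in $[-3/4,3/4]$. At most five pairs containing $z$ change by $\Delta$, and at most $5A$ other pairs change by at most $2\Delta/A$. The sum in (2) is thus $\lesssim\Delta^2/\eta^2$.

Since $\Delta\le\min\{3/A,\ 50c\eta/\sqrt{\log A}\}$, Lemma A.3 applies for small $c$ and large $A_0$. For some $\theta$, with probability at least $1/4$, we have $\mathrm{Dom}_\gamma(p)\ge\beta/10$.

**Step 3: Avoiding the chain is exploitable.** If $\beta\ge\nu/12$, the first alternative of the theorem holds on this event. Suppose $\beta<\nu/12$, and put $s=1-p_z=p_y+\beta$. The rows of $b_1^{\theta_1}$ and $z$ give
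$$G\ge\ell(1-s)-\kappa s,\qquad G\ge\ell p_y-\ell\beta=\ell(s-2\beta).$$
If $s\le\nu/3$, the first bound is at least $\ell/2$. If $s>\nu/3$, the second is at least $\ell\nu/6$. In both cases, $\mathrm{Gap}(p)\ge\lambda\ell\nu/6=\gamma\nu^2/6$. ∎
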